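\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{RIS-assisted Cell-Free MIMO with Multi-Antenna Users: A Square-Root Law for Low-Complexity Network Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reconfigurable intelligent surface (RIS) has to be configured by an algorithm of low complexity. In a cell-free uplink with single-antenna users and common spatial correlation, such an algorithm is known to stabilize 78.5\% of the stability region. We determine what can be guaranteed when users have several antennas, so that phases and precoders must be chosen together. The channels are static and known, the direct paths are blocked, and the array sizes are arbitrary. For one user location with capacity $C$ nats, we give a randomized polynomial-time design with rate $(\kappa-o(1))\sqrt C$ as $C\to\infty$, where $\kappa=0.713\ldots$ Unless $\mathrm{NP}=\mathrm{RP}$, neither the exponent nor the constant can be improved in the worst case. In particular, approximating the capacity of an RIS-assisted MIMO link within any constant factor is NP-hard. For $K$ locations in the low-SNR limit, and under the same assumption, the fraction of the stability region that can be guaranteed with polynomial time and polynomial backlog is exactly $\frac{\pi}{4}\big(\Gamma(K+\frac12)/K!\big)^2$.
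\end{abstract}

\section{INTRODUCTION}
A reconfigurable intelligent surface (RIS) shapes a wireless channel through the phases of many passive elements \cite{wu}. The traffic that such a network can carry is limited by information theory, and also by the ability of its controller to find good phases. Bou Chaaya, Assaad and Chahed \cite{bca} quantified the second limit for a cell-free uplink in which users arrive, send a file and leave. They consider single-antenna users with common correlation matrices, for which all rates depend on one quadratic form in the phases. The semidefinite rounding of \cite{so} then stabilizes a fraction $\pi/4$ of the stability region, whatever the size of the network.

Most designs for multi-antenna transmitters come with no such guarantee. For instance, \cite{zhang} formulated the capacity of an RIS-assisted MIMO link as a joint optimization of the phases and the transmit covariance, and found locally optimal solutions by alternating between them. The work \cite{ning} optimized the sum of the path gains as a surrogate. More recently, \cite{vidal} proved that the optimum has no closed form, and \cite{cordova} studied the rates of power-based one-bit designs under a fixed precoder. On the side of complexity, the ratio $\pi/4$ is optimal for quadratic forms \cite{brs}, while some operator norms admit no constant ratio \cite{bv}. To our knowledge, the approximability of the joint problem has remained open.

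In this paper, we determine it asymptotically, and find that no fixed fraction can be guaranteed. We assume static known channels and no direct path. Our negative results are worst-case statements over all array sizes, and assume $\mathrm{NP}\ne\mathrm{RP}$. Logarithms are natural, and we put
\begin{equation}\label{eq:const}
\kappa=\frac{\sqrt\pi}{2}\max_{x>0}\frac{\log(1+x)}{\sqrt x},\qquad
\theta_j=\frac\pi4\Big(\frac{\Gamma(j+\frac12)}{j!}\Big)^2 .
\end{equation}
For one location with capacity $C$, the best rate that can be guaranteed in polynomial time is $(\kappa+o(1))\sqrt C$ as $C\to\infty$ (Theorem~\ref{thm:alg} and Corollary~\ref{cor:gap}). The same law governs the arrival rate that can be served with polynomial backlog (Theorem~\ref{thm:one}). For $K$ locations, the guaranteed fraction of the stability region tends to $\theta_K$ as the peak SNR tends to zero (Theorem~\ref{thm:many}).

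Both laws have the same cause. A surface may be able to create very many eigenmodes of unit power gain, while an efficient controller can only be sure of finding $j$ modes with total gain $j\theta_j\le\pi/4$.

Several tools are borrowed. Gaussian rounding follows \cite{so}, and the first step of our algorithm adapts greedy rank augmentation in matrix spaces \cite{bjp}. Our reduction starts from label cover, as does \cite{brs}, and uses the concatenation with an expander of \cite{moshkovitz,bsvv}. The queueing arguments follow \cite{te,neely,stt}.

\section{SYSTEM MODEL}
\subsection{CHANNEL MODEL}
We consider $N$ single-antenna access points connected to a central processor, an RIS with $M$ elements, and $K$ user locations. One user per location transmits at a time, with $L$ antennas. For phases $\phi\in\C^M$ with $|\phi_m|=1$, the channel from location $k$ is
\begin{equation}
U_k(\phi)=H\diag(\phi)\,G_k=\sum_{m=1}^M\phi_m\,h_mg_{km}^H ,
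\end{equation}
where $h_m\in\C^N$ and $g_{km}\in\C^L$. The noise power and the power budget of each user are normalized to one. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros, and call $\gamma=\max_{k,\phi}\sigma_1(U_k(\phi))^2$ the peak SNR. The index $k$ is dropped when $K=1$.

The channels have rational real and imaginary parts, and running times refer to their total bit length. Convex programs are solved, and real numbers are rounded, to polynomially many bits. The exponentially small errors that result are not displayed.

\subsection{UPLINK TRANSMISSION}
User $k$ has transmit covariance $Q_k\succeq0$ with $\tr Q_k\le1$. The achievable rates are those of the Gaussian multiple access channel \cite{tv}, namely the vectors $R\ge0$ with
\begin{equation}\label{eq:mac}
\sum_{k\in S}R_k\le\log\det\Big(I+\sum_{k\in S}U_k(\phi)Q_kU_k(\phi)^H\Big)
\end{equation}
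for every set $S$ of locations. Let $C_k$ be the largest achievable $R_k$ over all phases and covariances. Since $\log\det(I+A)\le\tr A$,
\begin{equation}\label{eq:lin}
C_k\le\max_\phi\sigma_1(U_k(\phi))^2 .
\end{equation}

\subsection{USERS / FLOWS ARRIVAL MODEL}
As in \cite{bca}, flows reach location $k$ according to a Poisson process of rate $\lambda_k$, and their sizes are exponential with mean one. Let $X_k(t)$ count the flows present at the start of slot $t$, with $X(0)=0$. In each unit slot, the controller selects phases, covariances and rates that satisfy \eqref{eq:mac}. Location $k$ then serves its flows in order of arrival at rate $R_k$.

\begin{definition}
The stability region $\Lambda$ is the convex hull of the achievable rate vectors over all phases and covariances.
\end{definition}
Every arrival vector in the interior of $\Lambda$ can be stabilized, and none outside $\Lambda$ can \cite{neely}. For $K=1$ we have $\Lambda=[0,C]$.

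\begin{definition}
A randomized policy is \emph{efficient} on a class of networks and arrival vectors if it computes each decision in polynomial time from the channels and the past, and if
\begin{equation}\label{eq:backlog}
\frac1T\sum_{t<T}\sum_k\E X_k(t)\le p\quad\text{for all }T\ge1,
\end{equation}
where $p$ is a fixed polynomial in the input length and $1/\min_kC_k$.
\end{definition}
Some bound on the backlog is needed. Without it, random search with memory would eventually find near-optimal phases \cite{tassiulas}.

\section{RIS PHASE SHIFTS AND PRECODER DESIGN}
Our main target is the capacity problem for one location,
\[
\text{(P1)}\qquad C=\max_{\phi,\,Q}\ \log\det\big(I+U(\phi)QU(\phi)^H\big).
\]

We first explain the constants $\theta_j$. Let $a_i,b_i$ be independent $\CN(0,1)$ variables. For $c\in\mathbb R^j$, put
\[
\cN(c)=\E\Big|\sum_ic_ia_ib_i\Big|=\frac{\sqrt\pi}2\,\E\Big(\sum_ic_i^2|b_i|^2\Big)^{1/2}.
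\]
Then $\cN(1,\dots,1)=j\sqrt{\theta_j}$. It follows that $j\theta_j\le\pi/4$ and $j\theta_j\to\pi/4$. The function $\cN$ is a norm, is symmetric in the coordinates, and is concave in $(c_i^2)$. Averaging over permutations gives, for $c\ge0$,
\begin{equation}\label{eq:N}
\sqrt{\theta_j}\,\|c\|_1\le\cN(c)\le\sqrt{j\theta_j}\,\|c\|_2 .
\end{equation}

\subsection{A CONVEX RELAXATION}
Fix subspaces $\cU\subseteq\C^N$ and $\cV\subseteq\C^L$. Let $\bar U(\phi)$ be the compression of $U(\phi)$ to them, and replace $h_m,g_m$ by their projections. For an integer $d\ge1$, consider
\[
\text{(P2)}\qquad s_d=\max_{\Sigma,\Sigma'}\ \sum_m\sqrt{(h_m^H\Sigma h_m)(g_m^H\Sigma'g_m)},
\]
where $\Sigma$ acts on $\cU$, $\Sigma'$ acts on $\cV$, and both have eigenvalues in $[0,1/d]$ and trace at most one. The objective is concave. We denote its $m$th term at the optimum by $w_m$. Elements with $w_m=0$ are omitted from all sums weighted by $w_m$.

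\begin{lemma}\label{lem:relax}
Let $c$ be the sum of the codimensions of $\cU$ and $\cV$.

(a) $s_d\ge\sigma_d(\bar U(\phi))\ge\sigma_{d+c}(U(\phi))$ for every $\phi$.

(b) One can remove at most $d$ dimensions from each subspace, in polynomial time, so that the new value of $s_1$ is at most $s_d+1/6$.

(c) Let $\hat h_m$ and $\hat g_m$ be the unit vectors along $\Sigma^{1/2}h_m$ and $\Sigma'^{1/2}g_m$. Then
\[
\sum_{m,m'}w_mw_{m'}|\hat h_m^H\hat h_{m'}|^2\le\frac{s_1^2(2+\log d)}{d},
\]
and the same holds for $\hat g$.
\end{lemma}
\begin{proof}
(a) Let $u_i,v_i$, $i\le d$, be the leading singular vectors of $\bar U(\phi)$. Take $\Sigma=\frac1d\sum u_iu_i^H$ and $\Sigma'=\frac1d\sum v_iv_i^H$. By Cauchy--Schwarz, the objective is at least $\frac1d\sum_{i\le d}\sigma_i(\bar U(\phi))$. The second inequality is interlacing.

(b) For $t_m>0$, put $A=\sum t_mh_mh_m^H$ and $B=\sum t_m^{-1}g_mg_m^H$. Since $\sqrt{xy}=\inf_{t>0}\frac12(tx+y/t)$, the minimax theorem gives
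\[
s_d=\inf_t\ \frac1{2d}\sum_{i\le d}\big(\sigma_i(A)+\sigma_i(B)\big).
\]
Solve this convex program within $1/6$, and remove the $d$ leading eigenvectors of $A$ and of $B$. The same $t$ bounds the new $s_1$ by $\frac12(\sigma_{d+1}(A)+\sigma_{d+1}(B))\le s_d+1/6$.

(c) The left side is $\tr S^2$, where $S=\sum w_m\hat h_m\hat h_m^H$. For a projector $\Pi$ of rank $j$,
\[
\tr(\Pi S)\le\sum_mw_m\|\Pi\hat h_m\|\le s_1\sqrt{j/d}.
\]
Indeed, the middle sum is the objective of (P2) at $(\Sigma^{1/2}\Pi\Sigma^{1/2},\Sigma')$, and the first of these matrices has trace at most $j/d$. Hence $\sigma_j(S)\le s_1/\sqrt{jd}$. The first $d$ eigenvalues contribute at most $s_1^2(1+\log d)/d$ to $\tr S^2$. The others contribute at most $\sigma_d(S)\tr S\le s_1^2/d$.
\end{proof}

\subsection{ONE BEAM PER LOCATION}
Let $s^{(k)}$ be the value $s_1$ of location $k$.

\begin{lemma}\label{lem:beam}
Given weights $q_k\ge0$, one can sample phases $\phi$ in polynomial time such that
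\[
\E\sum_kq_k\,\sigma_1(U_k(\phi))^2\ge\theta_K\sum_kq_k(s^{(k)})^2 .
\]
\end{lemma}
\begin{proof}
Let $\Sigma_k,\Sigma_k'$ solve (P2) for location $k$ with $d=1$, and let $w_{km}$ be the terms of the objective. Draw independent $u_k\sim\CN(0,\Sigma_k)$ and $v_k\sim\CN(0,\Sigma_k')$. Put $y_k=q_ks^{(k)}$, and choose $\phi_m$ to cancel the phase of $\sum_ky_k(u_k^Hh_m)(g_{km}^Hv_k)$. With $V=\sum_kq_k(s^{(k)})^2$, the triangle inequality and \eqref{eq:N} give
\begin{align*}
\E\sum_ky_ku_k^HU_k(\phi)v_k&=\sum_m\cN\big((y_kw_{km})_k\big)\\
&\ge\cN\big((y_ks^{(k)})_k\big)\ge\sqrt{\theta_K}\,V .
\end{align*}
Since $\E\|u_k\|^2\|v_k\|^2\le1$, Cauchy--Schwarz bounds the left side by $\big(V\,\E\sum_kq_k\sigma_1(U_k(\phi))^2\big)^{1/2}$.
\end{proof}
For $K=1$ we always have $\sigma_1\le s_1$, so a sample satisfies $\sigma_1^2\ge(\theta_1-\epsilon)s_1^2$ with probability at least $\epsilon$. Repetition makes the probability of failure exponentially small. The same applies to any compression $\bar U$.

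\subsection{MANY STREAMS FROM ONE LOCATION}
\begin{theorem}\label{thm:alg}
Let $K=1$ and $\epsilon>0$. A randomized polynomial-time algorithm finds, with probability at least $1-\epsilon$, phases and a covariance with rate at least
\[
\max\Big\{\log\big(1+(\theta_1-\epsilon)C\big),\ (\kappa-o(1))\sqrt C\Big\}.
\]
The term $o(1)$ depends only on $C$ and vanishes as $C\to\infty$.
\end{theorem}

\begin{proof}
The first bound follows from Lemma~\ref{lem:beam} and \eqref{eq:lin}. For the second, let $x_0$ attain the maximum in \eqref{eq:const}, let $C$ be large, and put
\begin{gather*}
n=\lceil\sqrt C\,\rceil,\qquad \ell=\big\lceil\sqrt{\pi C/(4x_0)}\,\big\rceil\le n,\\
d=\lceil n^{1.7}\rceil,\qquad r=\lceil n^{1.9}\rceil .
\end{gather*}
Since $C$ is polynomially bounded in the input length, the algorithm can try all pairs $(n,\ell)$ and keep its best output. Let $\sigma_j^*$ be the singular values of an optimal channel in (P1).

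\emph{Step 1: using the very strong modes.} Start from $\phi=0$. Before round $i\le n$, we hold orthonormal families $(u_j)_{j<i}$ and $(v_j)_{j<i}$. Let $\cU$ be the orthogonal complement of the $u_j$ and the $U(\phi)v_j$. Let $\cV$ be the orthogonal complement of the $v_j$ and the $U(\phi)^Hu_j$. Let $\tau_i$ be the value $s_1$ on these subspaces. By Lemma~\ref{lem:relax}(a),
\begin{equation}\label{eq:tau}
\sigma_j^*\le\tau_i\qquad\text{for all } j\ge4i-3 .
\end{equation}

If $\tau_i\le e\,n^{3/2}$, stop. Otherwise, use Lemma~\ref{lem:beam} to find phases $\psi$ and unit vectors $u_i\in\cU$, $v_i\in\cV$ with $|u_i^HU(\psi)v_i|\ge\tau_i/2$. Replace $\phi$ by $\phi+\zeta\psi/n$, where $\zeta$ is the $(i+1)$th root of unity that maximizes
\[
D_i=\det(I+YY^H),\qquad Y=n^{-1/2}\big[u_j^HU(\phi)v_{j'}\big]_{j,j'\le i},
\]
after the update. With $D_0=1$, we claim that
\begin{equation}\label{eq:growth}
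D_i\ge\tau_i\,n^{-3/2}D_{i-1}.
\end{equation}

By the choice of $\cU$ and $\cV$, we have $Y=\diag(Y_0,x)+\zeta B$. Here $Y_0$ is the matrix of the previous round, $x$ is a scalar, and the last diagonal entry $b$ of $B$ satisfies $2|b|\ge\tau_in^{-3/2}$. By Cauchy--Binet, $D_i$ is the sum of the squared moduli of all minors of $Y$, including the empty one. Write a minor that avoids the last row and column as $\mu_0+\mu_1\zeta+O(\zeta^2)$. Adjoining that row and column gives the minor $x\mu_0+(b\mu_0+x\mu_1)\zeta+O(\zeta^2)$. Both have degree at most $i$. By Parseval, their average contribution over $\zeta$ is at least
\begin{align*}
&(1+|x|^2)|\mu_0|^2+|\mu_1|^2+|b\mu_0+x\mu_1|^2\\
&\quad\ge\Big(1+|x|^2+\frac{|b|^2}{1+|x|^2}\Big)|\mu_0|^2\ge2|b|\,|\mu_0|^2 .
\end{align*}
Summing over the minors of $Y_0$ proves \eqref{eq:growth}.

At the end, $|\phi_m|\le1$ for all $m$. Every minor is affine in $\phi_m$, because $h_mg_m^H$ has rank at most one. The last determinant $D$ is therefore convex in $\phi_m$, and we can move the coordinates to the unit circle one at a time without decreasing it. The covariance $\frac1n\sum_jv_jv_j^H$ then gives rate at least $\log D$.

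If $\log D\ge n$, we are done. Otherwise, \eqref{eq:growth} shows that the procedure stopped in some round $i\le n$, and that $\sum_{j<i}\log(\tau_jn^{-3/2})<n$. Together with \eqref{eq:tau}, this gives
\[
\sum_{j<r}\log(1+\sigma_j^{*2})=O(r\log n)=o(C).
\]
The power budget is one, so $C\le\sum_{j<r}\log(1+\sigma_j^{*2})+\sigma_r^{*2}$. Consequently,
\begin{equation}\label{eq:manymodes}
\sigma_r^{*2}\ge(1-o(1))\,C .
\end{equation}

\emph{Step 2: flattening the relaxation.} The subspaces of the stopping round have total codimension at most $4n$, and $s_1\le e\,n^{3/2}$ on them. While $s_d<s_1/2$, shrink them by Lemma~\ref{lem:relax}(b). As long as the total codimension is at most $r-d$, we have $s_1\ge s_d\ge\sigma_r^*\ge1$, and each round multiplies $s_1$ by at most $2/3$. Since $n+d\log n=o(r)$, the loop ends within $O(\log n)$ rounds and the codimension bound holds throughout. Writing $s=s_d$ for the final value, we have
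\begin{equation}\label{eq:flat}
s_1\le2s,\qquad s^2\ge(1-o(1))\,C .
\end{equation}

\emph{Step 3: superposing $\ell$ beams.} Let $\Sigma,\Sigma'$ attain $s$. Draw new independent vectors $u_i\sim\CN(0,\Sigma)$ and $v_i\sim\CN(0,\Sigma')$ for $i\le\ell$. Let $a_{mi}$ and $b_{mi}$ be $u_i^Hh_m$ and $g_m^Hv_i$, normalized to unit variance. Set
\[
z_m=\sum_{i\le\ell}a_{mi}b_{mi},\qquad\phi_m=\bar z_m/|z_m|,
\]
with $\ph_m=1$ if $w_m=0$. Define the $\ell\times\ell$ matrix
\[
Z_{ij}=u_i^HU(\phi)v_j=\sum_mw_m\phi_ma_{mi}b_{mj}.
\]
By symmetry, $\E Z_{ii}=\beta:=s\sqrt{\theta_\ell}$. We show that either the event $\mathcal E=\{\sigma_\ell(\bar U(\phi))\ge\beta\}$ has probability at least $1/n$, or
\begin{equation}\label{eq:close}
\E\|Z-\beta I\|_F^2=o(s^2)=o(\ell\beta^2).
\end{equation}

Let $F$ be an even, centered, square-integrable function of a standard Gaussian family $(a_i,b_i)_i$, and let $F_m$ be its value at $(a_{mi},b_{mi})_i$. The Hermite expansion of $F$ has no terms of degree zero or one. Mehler's formula \cite{janson} therefore gives
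\[
|\E F_m\bar F_{m'}|\le\max\big(|\hat h_m^H\hat h_{m'}|,|\hat g_m^H\hat g_{m'}|\big)^2\,\E|F|^2 .
\]
By Lemma~\ref{lem:relax}(c) and \eqref{eq:flat},
\begin{equation}\label{eq:var}
\E\Big|\sum_mw_mF_m\Big|^2=O\Big(\frac{s^2\log d}{d}\Big)\,\E|F|^2 .
\end{equation}
Apply this to the centered version of $\phi\,a_1b_1$. It shows that the diagonal entries contribute $O(s^2\ell\log d/d)=o(s^2)$ to \eqref{eq:close}.

For the other entries, let $\phi'$ be the phases obtained by resampling $u_1,v_1,u_2,v_2$. Then
\begin{equation}\label{eq:split}
Z_{12}=u_1^H\bar U(\phi')v_2+\sum_mw_m(\phi_m-\phi_m')a_{m1}b_{m2}.
\end{equation}
The function $F=(\phi-\phi')a_1b_2$ of the original and resampled variables is even. It is also centered, since it changes sign with $(a_1,b_1)$. Write $z=z_0+\xi$ and $z'=z_0+\xi'$, where $z_0=\sum_{i\ge3}a_ib_i$. Then $|\phi-\phi'|^2\le4(|\xi|+|\xi'|)/|z_0|$. The variable $z_0$ is independent of the other factors, and
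\[
\E|z_0|^{-1}=\sqrt\pi\,\Gamma(\ell-\tfrac52)/\Gamma(\ell-2)=O(\ell^{-1/2}).
\]
Hence $\E|F|^2=O(\ell^{-1/2})$. By \eqref{eq:var}, the second terms in \eqref{eq:split} contribute $O(s^2\ell^{3/2}\log d/d)=o(s^2)$ over all entries.

The phases $\phi'$ have the law of $\phi$ and are independent of $(u_1,v_2)$. The first term in \eqref{eq:split} thus has second moment
\[
\nu=\E\|\Sigma^{1/2}\bar U(\phi)\Sigma'^{1/2}\|_F^2 .
\]
This norm never exceeds $s_1/\sqrt d$. Outside $\mathcal E$, the matrix $\bar U(\phi)$ is the sum of a matrix of rank below $\ell$ and norm at most $s_1$, and a matrix of norm at most $\beta$. The norm above is then at most $s_1\sqrt\ell/d+\beta/\sqrt d$. If $\Pr(\mathcal E)<1/n$, it follows that
\[
\ell^2\nu=s^2\,O\Big(\frac{\ell^2}{nd}+\frac{\ell^3}{d^2}+\frac\ell d\Big)=o(s^2),
\]
which proves \eqref{eq:close}.

Next, $\hat U=[u_1,\dots,u_\ell]$ satisfies
\[
\E\|\hat U^H\hat U-(\tr\Sigma)I\|_F^2=\ell^2\tr\Sigma^2\le\ell^2/d=o(\ell),
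\]
and likewise for $\hat V=[v_1,\dots,v_\ell]$. Suppose \eqref{eq:close} holds. By Markov's inequality, with probability at least $1/2$, all but $o(\ell)$ singular values of $Z$ are at least $(1-o(1))\beta$, and all but $o(\ell)$ singular values of $\hat U$ and $\hat V$ are at most $1+o(1)$. Now use
\[
\sigma_{i+j+j'-2}(Z)\le\sigma_j(\hat U)\,\sigma_i(U(\phi))\,\sigma_{j'}(\hat V).
\]

In both cases, with probability at least $1/n$, the channel $U(\phi)$ has $(1-o(1))\ell$ singular values of size at least $(1-o(1))\beta$. Polynomially many samples find such a channel with high probability. Water-filling then gives rate at least
\[
(1-o(1))\,\ell\log\Big(1+(1-o(1))\frac{\pi C}{4\ell^2}\Big)=(\kappa-o(1))\sqrt C .\qedhere
\]
\end{proof}

In summary, a greedy search either collects enough rate from very strong modes, or shows that the optimum has many more than $\sqrt C$ modes of power gain at least about $C$. In the second case, the relaxation can be made flat. Random beams drawn from it then share a total gain of about $\pi C/4$, and spreading gain and power over the best number of streams yields the square root.

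\section{HARDNESS OF THE DESIGN PROBLEM}
We now show that the total gain $j\theta_j$ cannot be beaten, however many modes the optimum has.

\begin{theorem}\label{thm:hard}
Fix integers $r,J\ge1$ and $\eta>0$. Consider channels $U(\phi)=H\diag(\phi)G$ with peak SNR at most one, whose transmit antennas are split into $r$ equal groups. It is NP-hard to distinguish the following cases.

\emph{Yes:} There are $\phi\in\{\pm1\}^M$, orthonormal $u_1,\dots,u_r$, and unit vectors $v_t$ supported on group $t$, such that $[u_s^HU(\phi)v_t]_{s,t}=\alpha I$ with $\alpha\ge1-\eta$.

\emph{No:} For all $\phi$ with $|\phi_m|\le1$ and all $j\le J$,
\[
\sum_{i\le j}\sigma_i(U(\phi))^2\le j\theta_j+\eta .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: label cover.} An instance has vertex sets $W,W'$, a multiset of edges $e=(w,w')$, label sets $\mathcal I,\mathcal I'$, and maps $\pi_e:\mathcal I\to\mathcal I'$. Each endpoint of a uniformly random edge is uniform. A labeling satisfies $e$ if $\pi_e$ sends the label of $w$ to the label of $w'$. For every $\delta>0$ there are label sets of constant size for which it is NP-hard to distinguish whether all edges can be satisfied, or at most a fraction $\delta$ \cite{almss,raz,feige}.

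We may also require that all real functions $f,f'$ satisfy
\begin{equation}\label{eq:mix}
|\E f(w)f'(w')-\E f\,\E f'|\le\delta\sqrt{\E f^2\,\E f'^2}.
\end{equation}
To arrange this, place on $W$ a regular expander of constant degree whose nontrivial normalized eigenvalues have modulus at most $\delta$ \cite{hlw}. A new label of $w$ lists old labels for all its neighbors. Replace each edge $(w_0,w')$ by the edges $(w,w')$ with $w$ adjacent to $w_0$, which test the entry for $w_0$. This gives \eqref{eq:mix}. The optimal value does not change, because $w_0$ can copy its label from a random neighbor.

\emph{Step 2: an ideal surface.} We first allow a continuum of elements, indexed by independent random choices of an edge $e=(w,w')$, uniform signs $(\omega_i)_{i\in\mathcal I}$, and vectors $x_l\sim\CN(0,I_r)$ for $l\in\mathcal I'$. Receive antennas are indexed by $W\times\mathcal I\times[r]$ and transmit antennas by $W'\times\mathcal I'\times[r]$. The last index specifies the group. The vectors $h$ and $g$ of an element vanish outside the blocks of $w$ and $w'$, where
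\[
h(w,i,\cdot)=\sqrt{|W|}\,\omega_ix_{\pi_e(i)},\qquad g(w',l,\cdot)=\sqrt{|W'|}\,x_l .
\]
A configuration is any random variable $\phi$ with $|\phi|\le1$, and $U(\phi)=\E[\phi\,hg^H]$. Since $\E hh^H=I$ and $\E gg^H=I$, we have $\|U(\phi)\|\le1$.

\emph{Step 3: the yes case.} Let the labels $i(w)$ and $l(w')$ satisfy every edge. Let $u_s$ be the normalized indicator of the antennas $(w,i(w),s)$, and $v_t$ that of the antennas $(w',l(w'),t)$. With $\phi=\omega_{i(w)}$, we get
\[
[u_s^HU(\phi)v_t]_{s,t}=\E\,x_{l(w')}x_{l(w')}^H=I .
\]

\emph{Step 4: the no case.} Fix $\phi$ and $j\le J$, and let $u_s,v_s$, $s\le j$, be the leading singular vectors of $U(\phi)$. Put $a=(u_s^Hh)_s$ and $b=(v_s^Hg)_s$. For a suitable unit vector $y\ge0$,
\[
\Big(\sum_{s\le j}\sigma_s^2\Big)^{1/2}\le\E\,\Delta(a,b),\qquad\Delta(a,b)=\Big|\sum_sy_sa_s\bar b_s\Big| .
\]
Let $\Psi(A,B)$ be the mean of $\Delta$ for independent arguments with laws $\CN(0,A)$ and $\CN(0,B)$. Conditioning on one argument writes $\Psi$ as an average of square roots of linear functions of the other covariance. So $\Psi$ is continuous and concave in each argument. Also $\Psi(I,I)=\cN(y)\le\sqrt{j\theta_j}$ by \eqref{eq:N}. It suffices to prove
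\begin{equation}\label{eq:goal}
\E\,\Delta(a,b)\le\Psi(I,I)+o(1)\qquad(\delta\to0),
\end{equation}
with an error that depends only on $\delta$ and $J$.

Because of the signs, $A_w=\E[aa^H\mid e]$ depends only on $w$. Likewise $B_{w'}=\E[bb^H\mid e]$ depends only on $w'$. Both have mean $I$. Define
\begin{align*}
p_w(i)&=|W|\sum_s\|u_s(w,i,\cdot)\|^2,\\
q_{w'}(l)&=|W'|\sum_s\|v_s(w',l,\cdot)\|^2 .
\end{align*}
Their totals over the labels are $p_w=\tr A_w$ and $q_{w'}=\tr B_{w'}$. Call an edge light if $p_w,q_{w'}\le T$, where $T$ is a large constant.

(i) \emph{Edges that are not light.} We have $\E[\Delta\mid e]\le\sqrt{p_wq_{w'}}$. Apply \eqref{eq:mix} to $f=\sqrt{p_w}\,1\{p_w>T\}$ and $f'=\sqrt{q_{w'}}$, and then with the sides exchanged. These edges contribute at most $2J^{3/2}/\sqrt T+2\delta J$.

(ii) \emph{Collisions.} Put
\[
p_e(l)=\sum_{i:\,\pi_e(i)=l}p_w(i),\qquad\chi_e=\sum_lp_e(l)\,q_{w'}(l).
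\]
Independently label each vertex of total weight at most $T$, choosing each label with probability at least its weight divided by $T$. A light edge is satisfied with probability at least $\chi_e/T^2$. Hence $\E[\chi_e1\{e\text{ light}\}]\le T^2\delta$. The light edges with $\chi_e>\sqrt\delta$ therefore contribute at most $T^3\sqrt\delta$.

(iii) \emph{Decoupling.} Condition on a light edge with $\chi_e\le\sqrt\delta$. Write $a=\sum_la^{(l)}$ and $b=\sum_lb^{(l)}$, collecting the terms that involve $x_l$. The pairs $(a^{(l)},b^{(l)})$ are independent, and the law of each is unchanged when either component changes sign. The fourth-moment bounds for Gaussian vectors and for sums with random signs give
\[
\E\|a^{(l)}\|^4\le6p_e(l)^2,\qquad\E\|b^{(l)}\|^4\le2q_{w'}(l)^2,
\]
and in the same way $\E\|a\|^4,\E\|b\|^4\le6T^2$.

For $\xi,\xi'\in\C^j$, put $\alpha_l=\operatorname{Re}\xi^Ha^{(l)}$ and $\beta_l=\operatorname{Re}\xi'^Hb^{(l)}$. The characteristic function of $(a,b)$ is $\prod_l\E[\cos\alpha_l\cos\beta_l]$. It differs from the product of the marginal characteristic functions by at most
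\begin{align*}
\sum_l|\operatorname{Cov}(\cos\alpha_l,\cos\beta_l)|&\le\frac14\sum_l\sqrt{\E\alpha_l^4\,\E\beta_l^4}\\
&\le\|\xi\|^2\|\xi'\|^2\chi_e .
\end{align*}
Take any sequence of such edges with $\delta\to0$. By the moment bounds, a subsequence of $(a,b)$ converges in law, with $j$ fixed and $y$ convergent, and $\Delta(a,b)$ is uniformly integrable. By the last estimate, the limit has independent components. Thus replacing $a,b$ by independent copies changes the mean of $\Delta$ by $o(1)$, uniformly for fixed $T$ and $J$. Given the signs, $a$ is a circular Gaussian vector, and $b\sim\CN(0,B_{w'})$. Concavity of $\Psi$ now gives
\[
\E[\Delta\mid e]\le\Psi(A_w,B_{w'})+o(1).
\]

(iv) \emph{Mixing.} The positive semidefinite matrices of trace at most $T$ form a compact set. Partition it into finitely many cells so that, for every $y$, the function $\Psi$ varies arbitrarily little on each product of two cells. Apply \eqref{eq:mix} to the indicators of the cells. Up to $o(1)$, the mean of $\Psi(A_w,B_{w'})1\{e\text{ light}\}$ is then at most the mean of $\Psi(A_w,B_{w'})$ for independent $w,w'$. By concavity in each argument, this is at most $\Psi(I,I)$.

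Choosing first $T$ large and then $\delta$ small proves \eqref{eq:goal}.

\emph{Step 5: a finite surface.} Replace each Gaussian coordinate by a coupled symmetric variable with finitely many rational values and rational probabilities, with mean square error at most $\eta'^2$. Use one element for each outcome, and absorb its probability into $h$. There are constantly many elements per edge. The errors in $h$ and $g$ have covariance at most $\eta'^2I$. So every channel of the finite surface is within $2\eta'+\eta'^2$, in operator norm, of a channel of the ideal one. The matrix in Step 3 remains a multiple of $I$. Finally, replace the factor $\sqrt{|W||W'|}$ by a slightly smaller rational number to keep the peak SNR at most one. Taking $\eta'$ small completes the proof.
\end{proof}

\begin{corollary}\label{cor:gap}
For all $c>0$ and $\epsilon>0$, it is NP-hard to distinguish $C\ge c$ from $C\le\kappa\sqrt c+\epsilon$ in (P1), whenever the second bound is below $c$. For $c\le1$, the same holds with $\log(1+\theta_1c)+\epsilon$ as the second bound.
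\end{corollary}
\begin{proof}
Multiply the channels of Theorem~\ref{thm:hard} by $\sqrt P$, where $P$ is a rational square slightly above $c$. In the yes case, $C\ge r\log(1+(1-\eta)^2P/r)\ge c$ for large $r$ and small $\eta$.

In the no case, let $\sigma_i$ be the singular values before scaling, and let $p_i$ be the powers on the modes. Use $\log(1+x)\le(2\kappa/\sqrt\pi)\sqrt x$ on the first $J$ modes, and $\log(1+x)\le x$ on the others. The rate is at most
\[
\frac{2\kappa}{\sqrt\pi}\sum_{i\le J}\sqrt{Pp_i}\,\sigma_i+P\sigma_J^2
\le\kappa\sqrt{P\Big(1+\frac{4\eta}\pi\Big)}+\frac{P(1+\eta)}J .
\]
Taking $J$ large proves the first claim.

We also have $\sigma_1^2\le\theta_1+\eta$ and $\sigma_i^2\le\theta_2+\eta$ for $i\ge2$. If $c\le1$, water-filling on these upper bounds uses only the first mode, because $1/\theta_2-1/\theta_1>1.25>P$. This proves the second claim.
\end{proof}

Both bounds of Theorem~\ref{thm:alg} are therefore optimal unless $\mathrm{NP}=\mathrm{RP}$: the first for $C\le1$, and the second as $C\to\infty$. Letting $c$ grow shows that approximating (P1) within any constant factor is NP-hard.

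\begin{remark}
The yes case uses only the phases $\pm1$, so the hardness also applies to one-bit surfaces. The numbers of antennas in the hard instances grow with the input. No hardness is claimed for a fixed $L$.
\end{remark}

\section{STABILITY ANALYSIS OF THE NETWORK}
We now return to dynamic arrivals. Our policies do not use the arrival rates, while our converses allow a policy to know them.

\begin{theorem}\label{thm:one}
Let $K=1$ and $\epsilon>0$.

(a) For some $c_0(\epsilon)$, there is a policy that is efficient whenever $C\ge c_0(\epsilon)$ and $\lambda\le(\kappa-\epsilon)\sqrt C$.

(b) Fix $c>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no policy is efficient on all networks with $C\ge c$ at the arrival rate $\lambda=\kappa\sqrt c+\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:many}
Let $K\ge1$ and $\epsilon>0$.

(a) There is a policy that is efficient whenever
\[
\lambda\in\Big(\frac{\theta_K}{1+K\gamma}-\epsilon\Big)\Lambda .
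\]
It uses one stream per location and maximum-ratio combining.

(b) Fix $\gamma_0>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no policy is efficient on all networks with $K$ locations and $\gamma\le\gamma_0$, for all $\lambda\in(\theta_K+\epsilon)\Lambda$.
\end{theorem}

The guaranteed fraction of the stability region is thus asymptotic to $\kappa/\sqrt C$ for one location with large capacity. It tends to $\theta_K$ for $K$ locations as the peak SNR vanishes.

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:many}]
\emph{Achievability.} Suppose that, for some $\delta>0$, the rates chosen in every slot satisfy
\begin{equation}\label{eq:mw}
\E\Big[\sum_kX_kR_k\,\Big|\,X\Big]\ge\sum_kX_k(\lambda_k+\delta).
\end{equation}
We have $X_k(t+1)\le(X_k(t)-D_k)^++A_k$. Given the decision, $D_k$ and $A_k$ are Poisson with means $R_k$ and $\lambda_k$. With $\bar C=\max_kC_k$, the mean drift of $\sum_kX_k^2$ is therefore at most
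\[
2K\bar C(1+\bar C)-2\delta\sum_kX_k .
\]
Summing over time gives \eqref{eq:backlog} with $p=K\bar C(1+\bar C)/\delta$.

For Theorem~\ref{thm:one}(a), run the algorithm of Theorem~\ref{thm:alg} in each slot, with a small probability of failure. For large $C$, \eqref{eq:mw} holds with $\delta=\epsilon\sqrt C/2$.

For Theorem~\ref{thm:many}(a), apply Lemma~\ref{lem:beam} with $q_k=X_k$. Each user transmits along its leading right singular vector, and the receiver combines along the left one. The interference power is at most $(K-1)\gamma$. Since $\log(1+x)\ge x/(1+x)$,
\[
R_k\ge\frac{\sigma_1(U_k(\phi))^2}{1+K\gamma}.
\]
By \eqref{eq:lin} and Lemma~\ref{lem:relax}(a), the $k$th coordinate of any point of $\Lambda$ is at most $C_k\le(s^{(k)})^2$. So \eqref{eq:mw} holds with $\delta=\frac\epsilon2\min_kC_k$.

\emph{Converse.} For Theorem~\ref{thm:one}(b), take the instances of Corollary~\ref{cor:gap}. In the no case, every rate is at most $\rho=\kappa\sqrt c+\epsilon/2<\lambda$.

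For Theorem~\ref{thm:many}(b), take Theorem~\ref{thm:hard} with $r=J=K$. Assign one antenna group to each location, and multiply the channels by $\sqrt P$ with $P\le\gamma_0$. In the yes case, all locations can transmit without interference after combining. Hence
\[
\lambda_k=(\theta_K+\epsilon)\log\big(1+(1-\eta)^2P\big)
\]
defines a point of $(\theta_K+\epsilon)\Lambda$. The beamformers of different locations have disjoint supports, so in the no case the sum rate is at most
\[
\sum_k\sigma_1(U_k(\phi))^2\le\rho:=P(K\theta_K+\eta).
\]
For small $P$ and $\eta$, we again have $\rho<\sum_k\lambda_k$.

In both constructions, $\sum_k\lambda_k-\rho$ is a positive constant, and all sum rates are bounded by a constant $\bar R$. Simulate an efficient policy for $T$ slots. Let $\mathcal A$ be the event that it selects phases and covariances whose sum capacity in \eqref{eq:mac} exceeds $\rho$. This event can be checked, and it never occurs in the no case. In the yes case, comparing mean arrivals with mean departures in \eqref{eq:backlog} gives
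\[
p\ge\frac{T-1}2\Big(\sum_k\lambda_k-\rho-\bar R\,\Pr(\mathcal A)\Big).
\]
For a polynomially large $T$, the probability $\Pr(\mathcal A)$ is therefore bounded away from zero. Repeating the simulation puts an NP-hard problem in RP.
\end{proof}

\section{NUMERICAL VALUES}
This section evaluates the constants and reports no simulations. The maximum in \eqref{eq:const} is attained at $x_0\approx3.92$, which gives $\kappa\approx0.7132$. For example, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time design reaches $7.14$ nats on every link of capacity at least $100$ nats.

Table~\ref{tab} compares the low-SNR threshold with the guarantee $\theta_1/K$ of time division (TDMA) using the beams of Lemma~\ref{lem:beam}. Their ratio never exceeds $4/\pi$. In the worst case, serving the locations simultaneously improves the TDMA guarantee by less than 28\%.

\begin{table}[h]
\centering
\caption{Guaranteed fraction of the stability region as $\gamma\to0$}\label{tab}
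\begin{tabular}{l|ccccc}
$K$&1&2&3&4&10\\\hline
Optimal, $\theta_K$&0.617&0.347&0.241&0.184&0.077\\
TDMA, $\theta_1/K$&0.617&0.308&0.206&0.154&0.062
\end{tabular}
\end{table}

\section{CONCLUSION}
We studied the joint design of RIS phases and precoders for static known channels without direct paths. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we found the exact worst-case guarantee of efficient control in two regimes. One location with large capacity $C$ supports an arrival rate asymptotic to $\kappa\sqrt C$, and $K$ locations at low SNR support a fraction $\theta_K$ of the stability region. The exact threshold for several locations at high SNR remains open, as does the behavior under specific fading laws.

\end{document}
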